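\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\indicator}{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\begin{document}

\title{The Worst-Case Cost of Finitely Many Decoding Times for Stop-Feedback Codes Over Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Numerical studies of particular channels suggest that a variable-length stop-feedback (VLSF) code loses little when it is limited to a few decoding times. We ask how much can be lost in the worst case over all message sizes and all stationary memoryless channels without a cost constraint. For $\epsilon\le10^{-3}$ and $m\ge2$, we convert any VLSF code with average blocklength $l$ and error probability $\epsilon$ into a code with $m$ decoding times, average blocklength at most $(1+\eta)l$, and error probability at most $(1+\eta)\epsilon$. Here $\eta$ is the $(m-1)$-fold iterate of $\ln(1+x)$ at $1/\epsilon$, which is below $0.153$ for $\epsilon=10^{-3}$ and $m=16$. A converse for the erasure channel determines, to within three, the worst-case number of decoding times needed for a tolerance $\eta$ with $\sqrt{5\epsilon\ln(1/\epsilon)}\le\eta\le1$. This number is $2/\eta+\frac13\ln(1/\eta)+\ln^*(1/\epsilon)+O(1)$. If the error probability may not increase, the worst-case ratio of optimal average blocklengths is asymptotic to the $m$-fold logarithm of $1/\epsilon$ for fixed $m$ and $\epsilon\to0$, and it is $1+\Theta(1/m)$ for fixed $\epsilon\le10^{-3}$ and $m\to\infty$. The proofs use periodic restarts and a randomly shifted version of the optimal schedule for an exponential stopping time.
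\end{abstract}

\section{Introduction}

A hybrid automatic repeat request protocol sends a codeword in installments, and the receiver answers each installment with an ACK or a NACK. Every answer requires a decoding attempt and a slot on the reverse link, so a protocol allows only a small number $m$ of them. The corresponding information-theoretic object is a variable-length stop-feedback (VLSF) code whose decoder may stop only at $m$ times $n_1<\dots<n_m$ fixed in advance.

Forney \cite{Forney1968} analyzed the error exponent of block transmission with repeat requests. Polyanskiy \emph{et al.} \cite{Polyanskiy2011} let the decoder stop after any symbol and showed that the dispersion penalty of fixed-length coding then disappears. Regularly spaced decoding times were treated in \cite{Chen2013,Kim2015}, and Vakilinia \emph{et al.} \cite{Vakilinia2016} introduced sequential differential optimization (SDO) to choose irregular ones. For a fixed channel and a growing blocklength, Yavas \emph{et al.} \cite{Yavas2024} obtained achievable second-order terms in which $m$ enters through a nested logarithm.

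Yang \emph{et al.} \cite{Yang2022} evaluated achievability bounds with optimized decoding times for the binary-input Gaussian channel, the binary symmetric channel, and the binary erasure channel (BEC). In all three cases, they found that $m=16$ comes close to the bound for $m=\infty$ at error probability $10^{-3}$. Sun \emph{et al.} \cite{Sun2026} recently reported the same behavior with saddlepoint approximations and an improved final decoder. Yang and Wesel \cite{Yang2023} observed it for fountain codes and remarked that a proof was missing.

The agreement among these different channels raises a question. Is there a number of decoding times that suffices for \emph{every} memoryless channel and \emph{every} message size, when the benchmark is the best code with unrestricted decoding times? The results above do not answer it. They concern specific ensembles or a fixed channel at long blocklength, whereas the best code for a general channel is unknown. To our knowledge, no channel-independent comparison has been given.

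We show that the answer is governed by the iterates $L_j$ of the function $L(x)=\ln(1+x)$. Throughout, channels are stationary and have no cost constraint, and codes may use common randomness, as in \cite{Polyanskiy2011,Yang2022}. Our results are as follows.
\begin{enumerate}
\item For $\epsilon\le10^{-3}$ and $m\ge2$, any VLSF code with error probability $\epsilon$ can be converted to one with $m$ decoding times. The average blocklength and the error probability each grow by a factor of at most $1+L_{m-1}(1/\epsilon)$ (Theorem~\ref{th:convert}).
\item For $\epsilon\le10^{-3}$ and $\sqrt{5\epsilon\ln(1/\epsilon)}\le\eta\le1$, no conversion that is valid for all channels attains the factor $1+\eta$ with more than three decoding times fewer than ours. The number required is
\begin{align}
\frac2\eta+\frac13\ln\frac1\eta+\ln^*\frac1\epsilon+O(1), \label{eq:count}
\end{align}
where $\ln^*$ is the iterated logarithm (Theorem~\ref{th:count}).
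\item For the risk $\E[\tau]+\lambda P_e$, where $\tau$ is the stopping time and $P_e$ the error probability, there are corresponding bounds for all $m\ge1$ and $\lambda>0$. For each message size $M$, the very noisy $M$-ary erasure channel is nearly the worst channel (Theorem~\ref{th:risk}).
\item At equal error probability, the worst-case ratio of optimal average blocklengths is asymptotic to the $m$-fold logarithm of $1/\epsilon$ for fixed $m$ and $\epsilon\to0$. For fixed $\epsilon\le10^{-3}$ and $m\to\infty$, it is $1+\Theta(1/m)$, with a constant that we bound but do not determine (Theorem~\ref{th:equal}).
\end{enumerate}

The proofs draw on ideas from other fields. Restarting a randomized procedure at its best fixed cutoff is due to Luby \emph{et al.} \cite{Luby1993}, and Alt \emph{et al.} \cite{Alt1996} used restarts to obtain exponential tails. We adapt restarts to codes, which have undetected errors. Placing decoding times for a known distribution is the inspection problem of reliability theory \cite{Barlow1963,Keller1974}. The comparison of a law with bounded mean residual life to the exponential law comes from the same field \cite{Marshall1972}. A random offset of a schedule is a classical device in linear search \cite{Beck1970}. Our main technical step is to shift the SDO schedule along the fractional iterates of $e^x-1$, which were studied by Szekeres \cite{Szekeres1962}, and to prove that the resulting mean cost is convex in the stopping time. In statistics, Lorden \cite{Lorden1983} showed that three stages asymptotically match fully sequential testing. That result concerns a fixed model and is not a worst-case bound.

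Section~\ref{sec:prelim} fixes notation and definitions. Section~\ref{sec:restart} studies restarted codes, and Section~\ref{sec:times} constructs the decoding times. Section~\ref{sec:main} contains the channel-independent bounds and their converses. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\N=\{0,1,\dots\}$, $[M]=\{1,\dots,M\}$, $n_1^m=(n_1,\dots,n_m)$, and $x^+=\max\{x,0\}$. The logarithm $\log$ has base $2$. For $y\ge0$, let
\begin{align}
L(y)\triangleq\ln(1+y),\qquad \psi(y)\triangleq L^{-1}(y)=e^y-1 .
\end{align}
The $j$-fold iterates of $L$, $\psi$, and $\ln$ are $L_j$, $\psi_j$, and $\ln_{(j)}$, where $j=0$ gives the identity. We set $\ln^*A\triangleq\min\{j:\ln_{(j)}A\le1\}$. We will use the elementary bounds
\begin{align}
\frac{y}{1+y}\le\frac{y}{1+y/2}\le L(y)\le y. \label{eq:elem}
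\end{align}
Since $\ln y\le L(y)$ and $L(y+2)\le\ln y+2$ for $y\ge1$, induction gives
\begin{align}
\ln_{(j)}A\le L_j(A)\le\ln_{(j)}A+2,\quad A\ge1,\ j\le\ln^*A. \label{eq:nested}
\end{align}

\subsection{Channels and VLSF Codes}
A channel is a stationary memoryless channel $(\X,\Y,P_{Y|X})$ with arbitrary alphabets and no cost constraint. The $M$-ary erasure channel with parameter $p\in(0,1)$ has input alphabet $[M]$. It outputs an erasure with probability $p$ and its input otherwise. For $M=2$ it is the BEC.

\begin{definition}
Let $M\ge2$ and $\NN\subseteq\N$. A VLSF code with decoding times $\NN$ consists of
\begin{itemize}
\item[1)] common randomness $U$, independent of the message $W$, which is uniform on $[M]$;
\item[2)] channel inputs $X_n=f_n(U,W)$, $n\ge1$;
\item[3)] a stopping time $\tau\in\NN$ of the filtration $\sigma(U,Y^n)$;
\item[4)] a decision $\hat W=g_\tau(U,Y^\tau)$.
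\end{itemize}
For $l>0$, it is an $(l,\NN,M,\epsilon)$ code if $\E[\tau]\le l$ and $P_e\triangleq\Prob[\hat W\ne W]\le\epsilon$.
\end{definition}

As in \cite{Yang2022}, the set $\NN$ does not depend on $U$ and may contain $0$. We let $U$ take values in any space. This changes nothing, because by Carath\'eodory's theorem the same pair $(\E[\tau],P_e)$ is obtained from finitely many values of $U$.

Let $l_m^*(M,\epsilon)$ be the infimum of $l$ over all $(l,n_1^m,M,\epsilon)$ codes and all $n_1^m$. For $\lambda\ge0$, the \emph{risk} of a code is $\E[\tau]+\lambda P_e$, and $J_m(M,\lambda)$ is its infimum over codes with $m$ decoding times. The subscript $\infty$ refers to $\NN=\N$. We write
\begin{align}
\mu\triangleq1-1/M
\end{align}
for the error probability of a blind guess. A decision at time $0$ is a blind guess. Hence $l^*_\infty(M,\epsilon)\ge1-2\epsilon$, and $0<J_\infty(M,\lambda)\le\lambda\mu$ for $\lambda>0$.

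A code is \emph{symmetric} if $(\tau,\indicator_{\{\hat W\ne W\}})$ is independent of $W$. Relabeling the messages by a uniformly random permutation, included in $U$, makes any code symmetric and preserves the law of this pair. A \emph{copy} of a code carries the same message with fresh common randomness over fresh channel uses. For copies of a symmetric code, the pairs $(\tau,\indicator_{\{\hat W\ne W\}})$ are i.i.d.

\subsection{A Previous Result on VLSF Codes}
The benchmark used in \cite{Yang2022} is the following consequence of \cite[Th.~3]{Polyanskiy2011}. We need it only for an example in Section~\ref{sec:num}.
\begin{theorem}[\cite{Polyanskiy2011}]\label{th:ppv}
Consider a discrete memoryless channel with capacity $C>0$ bits whose information density under a capacity-achieving input is at most $a_0$. For $M\ge2$ and $\epsilon\in(0,1)$, there is an $(l,\N,M,\epsilon)$ code with $l=\frac1C\big(\log\frac{M-1}{\epsilon}+a_0\big)$.
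\end{theorem}

\section{Restarted Codes and Their Stopping Times}\label{sec:restart}

A bound on $\E[\tau]$ controls the tail of $\tau$ only through Markov's inequality. In this section, we show that restarts give much stronger control.

\begin{definition}
A code has \emph{residual length at most $J$} if
\begin{align}
\E[(\tau-s)^+]\le J\,\Prob[\tau>s]\quad\text{for all real }s\ge0. \label{eq:res}
\end{align}
\end{definition}

This property is preserved when $J$ is increased and when codes that have it are mixed through $U$. Its standard consequences are recorded next (cf.\ \cite{Marshall1972}).

\begin{lemma}\label{lem:tail}
Suppose that \eqref{eq:res} holds with $J>0$. Let $T=\tau/J$ and $a=\E[T]$. Then $a\le1$, and for all $s\ge0$,
\begin{align}
\Prob[T>s+1]\le\E[(T-s)^+]\le ae^{-s}. \label{eq:tail}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $R(s)=\E[(T-s)^+]=\int_s^\infty\Prob[T>u]\diff u$. By \eqref{eq:res}, $a=R(0)\le1$ and $R'\le-R$ almost everywhere. This gives the second inequality. The first follows by restricting the integral to $[s,s+1]$.
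\end{IEEEproof}

Fix a symmetric code with $\NN=\N$ and $\E[\tau]<\infty$. For $t\in\N\cup\{\infty\}$, define
\begin{align}
F(t)&=\Prob[\tau\le t],\qquad \alpha(t)=\E[\min\{\tau,t\}],\notag\\
\beta(t)&=\Prob[\hat W\ne W,\ \tau\le t],
\end{align}
and let $\TT=\{t:F(t)>0\}$. For $t\in\TT$, the \emph{restarted code} $\CC_t$ runs successive copies of the given code for $t$ channel uses each. It stops as soon as a copy stops, and it adopts that copy's decision. Thus $\CC_\infty$ is the given code, and $\CC_0$, if defined, is a blind guess at time $0$. The restarts occur at fixed times, so $\CC_t$ needs only stop feedback. Its average blocklength and error probability are
\begin{align}
l_t=\alpha(t)/F(t),\qquad \epsilon_t=\beta(t)/F(t).
\end{align}
Since $(l_t,\epsilon_t)\to(l_\infty,\epsilon_\infty)$, the set $\{(l_t,\epsilon_t):t\in\TT\}$ is compact.

\begin{theorem}\label{th:restart}
Let $\lambda\ge0$, let $t$ minimize $l_t+\lambda\epsilon_t$ over $\TT$, and let $J$ be the minimum value. Then $\CC_t$ has residual length at most $J$.
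\end{theorem}
\begin{IEEEproof}
The case $t=0$ is trivial. Otherwise, let $\tau_t$ be the stopping time of $\CC_t$. Replacing $s$ by $\lfloor s\rfloor$ does not decrease the left side of \eqref{eq:res} and does not change the right side, so we may assume $s\in\N$.

First let $s<t$. Up to time $s$, the code $\CC_t$ coincides with its first copy. Hence
\begin{align}
J\ge\alpha(s)+\lambda\beta(s)+\E[(\tau_t-s)^+].
\end{align}
The minimality of $t$ gives $\alpha(s)+\lambda\beta(s)\ge JF(s)$, which also holds if $F(s)=0$. Therefore
\begin{align}
\E[(\tau_t-s)^+]\le J(1-F(s))=J\,\Prob[\tau_t>s].
\end{align}
If $t<\infty$, replacing $s$ by $s+jt$ multiplies both sides by $(1-F(t))^j$, the probability that the first $j$ copies fail to stop. This covers all $s\in\N$.
\end{IEEEproof}

The next lemma is the counterpart of Theorem~\ref{th:restart} under an error constraint. It shows that the residual length can exceed $l$ only if the average blocklength has dropped below $l$.

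\begin{lemma}\label{lem:primal}
Suppose that an $(l,\N,M,\delta)$ code exists with $\delta>0$, and let $\theta>0$. Then there is a code with $\E[\tau]=l'\le l$ and $P_e\le(1+\theta)\delta$ whose residual length is at most
\begin{align}
J=l'+(1+1/\theta)(l-l')\ge l. \label{eq:Jprimal}
\end{align}
\end{lemma}
\begin{IEEEproof}
Make the code symmetric, and let $\mathcal K$ be the convex hull of $\{(l_t,\epsilon_t):t\in\TT\}$, which is compact. Choose $(l',\epsilon')\in\mathcal K$ to minimize $l'$ subject to $\epsilon'\le(1+\theta)\delta$. The point with $t=\infty$ is strictly feasible. Hence $l'\le l$, and there is a Lagrange multiplier $\lambda\ge0$ such that $(l',\epsilon')$ minimizes the risk over $\mathcal K$ and $\lambda\epsilon'=\lambda(1+\theta)\delta$.

Comparison with $t=\infty$ gives $l'+\lambda(1+\theta)\delta\le l+\lambda\delta$, that is, $\lambda\delta\le(l-l')/\theta$. The minimum risk $l'+\lambda(1+\theta)\delta$ is thus at most $J$.

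Write $(l',\epsilon')$ as a finite convex combination of points $(l_t,\epsilon_t)$ with positive weights. Each of these points has minimum risk, so each corresponding $\CC_t$ has residual length at most $J$ by Theorem~\ref{th:restart}. Their mixture is the required code.
\end{IEEEproof}

\section{Choosing the Decoding Times}\label{sec:times}

\subsection{Sampling a Code}
Consider a code with $\NN=\N$, a scale $J>0$, and real numbers $0\le t_1\le\dots\le t_m$. Put $T=\tau/J$ and $n_i=\lfloor Jt_i\rfloor$. The \emph{sampled code} keeps the encoder and announces the original decision at the first $n_i\ge\tau$. If $\tau>n_m$, it stops at $n_m$ and guesses uniformly at random. We merge equal $n_i$ and append unused later times, so that there are exactly $m$ distinct integer decoding times.

Because $\tau$ is an integer, $\tau\le n_i$ if and only if $T\le t_i$. The sampled code therefore stops no later than $J$ times the first $t_i\ge T$, or $Jt_m$ if there is none. Its stopping time $\tilde\tau$ and error probability $\tilde P_e$ satisfy
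\begin{align}
\E[\tilde\tau]\le J\,N(t_1^m),\qquad \tilde P_e\le P_e+\mu\Prob[T>t_m], \label{eq:sample}
\end{align}
where
\begin{align}
N(t_1^m)\triangleq t_1+\sum_{i=1}^{m-1}(t_{i+1}-t_i)\Prob[T>t_i].
\end{align}

\subsection{Exponential Stopping Times}
For $A\ge1$, let $H_m(A)$ be the minimum of
\begin{align}
s_1+\sum_{i=1}^{m-1}(s_{i+1}-s_i)e^{-s_i}+Ae^{-s_m} \label{eq:H}
\end{align}
over $0\le s_1\le\dots\le s_m$.

\begin{lemma}\label{lem:exp}
We have $H_m(A)=1+L_m(A-1)$, which is nonincreasing in $m$. The minimizer satisfies $s_1=L_m(A-1)$ and $s_m\ge\ln A$.
\end{lemma}
\begin{IEEEproof}
Set $H_0=A$. Factoring out $e^{-s_1}$ gives
\begin{align}
H_j=\min_{s\ge0}\,(s+e^{-s}H_{j-1})=1+\ln H_{j-1},
\end{align}
with minimizer $s=\ln H_{j-1}\ge0$. The formula follows by induction. The successive increments of the optimal schedule are $\ln H_{m-1},\dots,\ln H_0$.
\end{IEEEproof}

The increments obey $d_{i+1}=\psi(d_i)$. This is the SDO recursion \cite{Vakilinia2016}, or equivalently the inspection recursion \cite{Barlow1963}, for the exponential law.

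\subsection{General Stopping Times}
The cost of a fixed schedule is a step function of $T$, whereas the second inequality in \eqref{eq:tail} controls convex increasing functions of $T$. We bridge this difference by averaging over a continuum of schedules that all obey $d_{i+1}=\psi(d_i)$. The averaging weight comes from the following solution of Julia's equation for $\psi$. The equation is classical in fractional iteration \cite{Szekeres1962}; we need the shape properties.

\begin{lemma}\label{lem:julia}
There is a continuously differentiable increasing bijection $v:(0,\infty)\to(0,\infty)$ such that
\begin{align}
v(\psi(y))=e^yv(y), \label{eq:julia}
\end{align}
$\ln v$ is concave, $v'$ is positive and nondecreasing, and $y/v'(y)$ is nondecreasing.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:julia}.
\end{IEEEproof}

\begin{theorem}\label{th:schedule}
Let $T\ge0$ satisfy $\E[(T-s)^+]\le ae^{-s}$ for all $s\ge0$, where $a\in[0,1]$. Let $\Lambda>0$, $m\ge1$, and $x=L_{m-1}(\Lambda)$. There exist $0\le t_1<\dots<t_m$ such that $t_m\ge\sum_{i=1}^{m-1}L_i(\Lambda)$ and
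\begin{align}
N(t_1^m)+\Lambda\Prob[T>t_m]\le a(1+x)+(1-a)\frac x2. \label{eq:schedule}
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $h(y)=\ln(v(y)/v(x))$. This is an increasing concave bijection from $(0,\infty)$ to $\R$, and
\begin{align}
h(x)=0,\qquad h(\psi(y))=h(y)+y. \label{eq:h}
\end{align}
Draw $D_1$ from $[x,\psi(x))$ with density $c/v(y)$, where $c$ normalizes the density. For $i\ge1$, set
\begin{align}
D_{i+1}=\psi(D_i),\qquad t_i=h(D_i).
\end{align}
By \eqref{eq:h}, $t_1\in[0,x)$ and $t_{i+1}-t_i=D_i$. Moreover, $D_m\ge\psi_{m-1}(x)=\Lambda$, so
\begin{align}
t_m\ge h(\Lambda)=\sum_{i=1}^{m-1}L_i(\Lambda).
\end{align}
Write $S(t)=\Prob[T>t]$. Since $D_m\ge\Lambda$, the left side of \eqref{eq:schedule} is at most
\begin{align}
Z\triangleq t_1+\sum_{i=1}^\infty D_iS(t_i).
\end{align}
It suffices to bound the mean of $Z$ over $D_1$ by the right side of \eqref{eq:schedule}. We do so in three steps.

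\textit{1) Reduction to the exponential law.} Equation \eqref{eq:julia} reads $v(\psi(y))=\psi'(y)v(y)$. Hence $D_i$ has density $c/v$ on $[\psi_{i-1}(x),\psi_i(x))$, with the same constant $c$ for every $i$. These intervals partition $[x,\infty)$. For any measurable $G\ge0$, the substitution $t=h(y)$ gives
\begin{align}
\E\Big[\sum_{i=1}^\infty D_iG(t_i)\Big]&=\int_x^\infty\frac{cy}{v(y)}G(h(y))\diff y\notag\\
&=\int_0^\infty w(t)G(t)\diff t, \label{eq:w}
\end{align}
where $w(h(y))=cy/v'(y)$. By Lemma~\ref{lem:julia}, $w$ is positive, continuous, and nondecreasing. With $R(s)=\int_s^\infty S(t)\diff t\le ae^{-s}$, Tonelli's theorem yields
\begin{align}
\int_0^\infty w(t)S(t)\diff t&=w(0)R(0)+\int_0^\infty R(s)\diff w(s)\notag\\
&\le a\int_0^\infty w(t)e^{-t}\diff t.
\end{align}
Applying \eqref{eq:w} to both sides, we obtain
\begin{align}
\E[Z]\le\E[t_1]+a\,\E\Big[\sum_{i=1}^\infty D_ie^{-t_i}\Big]. \label{eq:step1}
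\end{align}

\textit{2) The exponential cost of each schedule.} We have $D_{i+1}e^{-t_{i+1}}=e^{-t_i}-e^{-t_{i+1}}$ and $t_i\to\infty$. The sum in \eqref{eq:step1} therefore telescopes to $(1+D_1)e^{-t_1}$. Let $z=L(D_1)\in[L(x),x)$ and $r=h(z)$. By \eqref{eq:h}, $t_1=z+r$ and $r\in[-L(x),0)$. Thus
\begin{align}
t_1+(1+D_1)e^{-t_1}=h^{-1}(r)+r+e^{-r}.
\end{align}
The right side is convex in $r$, because $h$ is increasing and concave. It equals $1+x$ at both $r=-L(x)$ and $r=0$. Consequently,
\begin{align}
\sum_{i=1}^\infty D_ie^{-t_i}\le1+x-t_1. \label{eq:step2}
\end{align}

\textit{3) The first decoding time.} The density of $t_1$ on $[0,x)$ is $c/v'(h^{-1}(t))$, which is nonincreasing. Hence $\E[t_1]\le x/2$. By \eqref{eq:step1} and \eqref{eq:step2},
\begin{align}
\E[Z]\le a(1+x)+(1-a)\E[t_1],
\end{align}
and \eqref{eq:schedule} holds for some value of $D_1$.
\end{IEEEproof}

\section{Channel-Independent Bounds and Their Converses}\label{sec:main}

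\subsection{The Erasure Channel}
All of our lower bounds come from one inequality.

\begin{theorem}\label{th:erasure}
On the $M$-ary erasure channel with parameter $p$, every code with $m$ decoding times satisfies, for all $y\ge0$,
\begin{align}
(1-p)\E[\tau]+(1+y)\frac{P_e}{\mu}\ge p\,(1+L_m(y)). \label{eq:conv}
\end{align}
For $\NN=\N$, the minimum of the left side over all codes is $1$.
\end{theorem}
\begin{IEEEproof}
The left side is an average over $U$, so we may fix $U$. Let $n_j$ be the time at which the decoder stops when all outputs are erased. Then $\Prob[\tau>n_i]\ge p^{n_i}$ for $i<j$. The erasure pattern is independent of $W$, so $P_e\ge\mu p^{n_j}$. Put $s_i=n_i\ln(1/p)$. Comparison with \eqref{eq:H} gives
\begin{align}
\E[\tau]\ln\frac1p+(1+y)\frac{P_e}\mu\ge H_j(1+y)\ge1+L_m(y).
\end{align}
Multiplying by $p$ and using $p\ln(1/p)\le1-p$ proves \eqref{eq:conv}.

For $\NN=\N$, let $n\le\infty$ be the stopping time on the all-erasure output. The same reasoning bounds the left side of \eqref{eq:conv} below by $(1-p^n)+(1+y)p^n\ge1$. Repeating the message until it is received gives equality.
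\end{IEEEproof}

\subsection{The Worst-Case Risk}

\begin{theorem}\label{th:risk}
Fix any channel, $M\ge2$, $\lambda>0$, and $m\ge1$. Let $\Lambda=\lambda\mu/J_\infty(M,\lambda)\ge1$. Then
\begin{align}
\frac{J_m(M,\lambda)}{J_\infty(M,\lambda)}\le1+\min\{L_{m-1}(\Lambda),\,1+L_m(\Lambda-1)\}. \label{eq:riskup}
\end{align}
Conversely, for every $M\ge2$, $\Lambda\ge1$, and $p\in(0,1)$, the $M$-ary erasure channel with $\lambda=\frac{\Lambda}{\mu(1-p)}$ has this value of $\Lambda$, and
\begin{align}
\frac{J_m(M,\lambda)}{J_\infty(M,\lambda)}\ge p\,(1+L_m(\Lambda-1)). \label{eq:risklow}
\end{align}
\end{theorem}

\begin{IEEEproof}
Take a symmetric code with $\NN=\N$ and finite risk $\bar J$. Theorem~\ref{th:restart} gives a code whose risk $J$ lies in $[J_\infty,\bar J]$ and whose residual length is at most $J$. Let $T=\tau/J$ and $a=\E[T]$. Then $\lambda P_e=(1-a)J$ and $\lambda\mu\le\Lambda J$. By \eqref{eq:sample}, the sampled code has risk at most
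\begin{align}
J\big(N(t_1^m)+\Lambda\Prob[T>t_m]+1-a\big). \label{eq:risksample}
\end{align}
By Lemma~\ref{lem:tail} and Theorem~\ref{th:schedule}, this can be made at most $J(1+L_{m-1}(\Lambda))$.

Alternatively, let $s_1^m$ attain $H_m(\Lambda)$ and choose $t_i=1+s_i$. Then $\Prob[T>t_i]\le ae^{-s_i}$ by \eqref{eq:tail}, so
\begin{align}
N(t_1^m)+\Lambda\Prob[T>t_m]&\le1+s_1+a(H_m(\Lambda)-s_1)\notag\\
&=1+L_m(\Lambda-1)+a.
\end{align}
Now \eqref{eq:risksample} is at most $J(2+L_m(\Lambda-1))$. Letting $\bar J\to J_\infty$ proves \eqref{eq:riskup}.

For the erasure channel, Theorem~\ref{th:erasure} with $y=\Lambda-1$ gives both $J_\infty=1/(1-p)$ and \eqref{eq:risklow}.
\end{IEEEproof}

For $\Lambda\ge3$ we have $L(\Lambda)\le\Lambda-1$. For each $M$ and each such $\Lambda$, the supremum of $J_m/J_\infty$ over channels therefore lies between $1+L_{m+1}(\Lambda)$ and $1+L_{m-1}(\Lambda)$. For $M=2$, the lower bound comes from the BEC with $p\to1$.

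\subsection{The Worst-Case Number of Decoding Times}
We now return to separate constraints on the average blocklength and the error probability.

\begin{theorem}\label{th:convert}
Fix any channel, $M\ge2$, $0<\epsilon\le10^{-3}$, and $m\ge2$. Let $\eta=L_{m-1}(1/\epsilon)$. If an $(l,\N,M,\epsilon)$ code exists, then for some $n_1^m$ there is a
\begin{align}
\big((1+\eta)l,\ n_1^m,\ M,\ (1+\eta)\epsilon\big)
\end{align}
code. More generally, an $(l,\N,M,\delta)$ code with $0<\delta\le\epsilon$ yields a code with $m$ decoding times, $\E[\tau]\le(1+\eta)l$, and
\begin{align}
P_e\le(1+\eta/2)\delta+0.4\,\eta\epsilon. \label{eq:general}
\end{align}
\end{theorem}

\begin{IEEEproof}
The first claim follows from the second with $\delta=\epsilon$. Apply Lemma~\ref{lem:primal} with $\theta=\eta/2$, and let $T=\tau/J$ and $a=l'/J$. Sample the resulting code at the times given by Theorem~\ref{th:schedule} for $\Lambda=1/\epsilon$. By \eqref{eq:sample}, \eqref{eq:schedule}, and \eqref{eq:Jprimal},
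\begin{align}
\E[\tilde\tau]&\le(1+\eta)l'+\frac\eta2(J-l')\notag\\
&=(1+\eta)l'+\Big(1+\frac\eta2\Big)(l-l')\le(1+\eta)l.
\end{align}
It remains to bound the probability of missing the last decoding time. Lemma~\ref{lem:tail} gives $\Prob[T>t_m]\le e^{1-t_m}$, a bound that is trivial if $t_m<1$. The lower bound on $t_m$ and \eqref{eq:elem} give
\begin{align}
e^{-t_m}&\le\prod_{i=0}^{m-2}\frac1{1+L_i(\Lambda)}\le\frac1{1+\Lambda}\prod_{i=1}^{m-2}\frac{L_{i+1}(\Lambda)}{L_i(\Lambda)}\notag\\
&\le\frac{\eta\epsilon}{L(\Lambda)}.
\end{align}
Since $e/L(\Lambda)\le e/\ln1001<0.4$, inequality \eqref{eq:general} follows from \eqref{eq:sample}.
\end{IEEEproof}

The conversion treats the given code as a black box. Its restart periods and decoding times depend on the joint law of $\tau$ and the error event, but its guarantee does not.

For a tolerance $\eta>0$, let $m^*(\eta,\epsilon)$ be the least $m$ such that
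\begin{align}
l_m^*(M,(1+\eta)\epsilon)\le(1+\eta)\,l_\infty^*(M,\epsilon) \label{eq:mstar}
\end{align}
for every channel and every $M\ge2$. Define
\begin{align}
K(\eta,\epsilon)\triangleq\min\{j\ge1:L_j(1/\epsilon)\le\eta\}.
\end{align}

\begin{theorem}\label{th:count}
Let $0<\epsilon\le10^{-3}$. For every $\eta>0$, we have $m^*(\eta,\epsilon)\le K(\eta,\epsilon)+1$. If
\begin{align}
\eta^2\ge2(1+\eta)\,\epsilon\,(1+L(1/\epsilon)), \label{eq:cond}
\end{align}
then also $m^*(\eta,\epsilon)\ge K(\eta,\epsilon)-2$. In particular, for $\sqrt{5\epsilon\ln(1/\epsilon)}\le\eta\le1$, both bounds hold and $m^*(\eta,\epsilon)$ is given by \eqref{eq:count}, with an absolute constant in the $O(1)$ term.
\end{theorem}

\begin{IEEEproof}
The upper bound is Theorem~\ref{th:convert} with $m=K+1$.

Suppose that \eqref{eq:mstar} holds for some $m$. The erasure channel has $l^*_\infty\le1/(1-p)$. Apply \eqref{eq:conv} with $y=L(1/\epsilon)$, and let $p\to1$ and $M\to\infty$. Under \eqref{eq:cond}, this gives
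\begin{align}
L_{m+1}(1/\epsilon)&\le\eta+(1+L(1/\epsilon))(1+\eta)\epsilon\notag\\
&\le\eta+\eta^2/2\le\psi(\eta).
\end{align}
Hence $L_{m+2}(1/\epsilon)\le\eta$, which means $K\le m+2$.

For $\epsilon\le10^{-3}$ we have $1+L(1/\epsilon)\le\frac54\ln(1/\epsilon)$, so the stated range of $\eta$ satisfies \eqref{eq:cond}. It remains to estimate $K$ for $\eta\le1$. By \eqref{eq:nested} and $L_2(3)<1$, the iterates of $1/\epsilon$ first enter $(0,1]$ after $\ln^*(1/\epsilon)+O(1)$ steps, at a point $y_0\in(\ln2,1]$. Let $y_j=L_j(y_0)$. On $(0,1]$,
\begin{align}
\frac1{L(y)}-\frac1y=\frac12-\frac y{12}+O(y^2), \label{eq:incr}
\end{align}
and the left side is bounded below by a positive constant. Thus $y_j=O(1/j)$. Summing \eqref{eq:incr} gives $1/y_j=j/2+O(\ln j)$ for $j\ge2$, and hence $y_j=2/j+O(j^{-2}\ln j)$. Summing once more gives
\begin{align}
\frac1{y_j}=\frac j2-\frac16\ln j+O(1),
\end{align}
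uniformly in $y_0$. The least $j$ with $y_j\le\eta$ is therefore $2/\eta+\frac13\ln(1/\eta)+O(1)$.
\end{IEEEproof}

\subsection{Equal Error Probabilities}
Finally, we allow no increase in the error probability. For $0<\epsilon<1/2$, define
\begin{align}
\rho_m(\epsilon)\triangleq\sup\frac{l_m^*(M,\epsilon)}{l_\infty^*(M,\epsilon)},
\end{align}
where the supremum is over all channels and all $M\ge2$ with $l_\infty^*(M,\epsilon)<\infty$. This is the largest factor by which the restriction to $m$ decoding times can reduce the optimal rate $(\log M)/l$.

\begin{theorem}\label{th:equal}
For each fixed $m\ge1$,
\begin{align}
\rho_m(\epsilon)=(1+o(1))\ln_{(m)}\frac1\epsilon\quad\text{as }\epsilon\to0. \label{eq:fixedm}
\end{align}
If $\epsilon\le10^{-3}$ and $\eta=L_{m-1}(1/\epsilon)\le1$, then
\begin{align}
1+\frac2m(1-\sqrt\epsilon)^2\le\rho_m(\epsilon)\le(1+\eta)(1+3.1\eta). \label{eq:largem}
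\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:equal}.
\end{IEEEproof}

For $m=1$, \eqref{eq:fixedm} says that the largest advantage of stop feedback over fixed-length coding is a factor $(1+o(1))\ln(1/\epsilon)$ in blocklength. For fixed $\epsilon$, the proof of Theorem~\ref{th:count} shows that $\eta\sim2/m$, so \eqref{eq:largem} gives $\rho_m(\epsilon)=1+\Theta(1/m)$.

\begin{remark}
Our constructions only relabel, restart, interleave, mix, and delay the given code. The proof of Theorem~\ref{th:erasure} uses only that erasures are independent of the message. Theorems~\ref{th:erasure}--\ref{th:equal} therefore remain true if, on both sides of each comparison, the encoder sees all past channel outputs.
\end{remark}

\section{Numerical Evaluations}\label{sec:num}

Table~\ref{tab} lists the factor in Theorem~\ref{th:convert} for the values $m\ge2$ considered in \cite{Yang2022}. Each entry is valid for all channels and all message sizes. From $m=8$ on, the entries barely depend on $\epsilon$, in line with the term $\ln^*(1/\epsilon)$ in \eqref{eq:count}.

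\begin{table}[t]
\centering
\caption{The Factor $1+L_{m-1}(1/\epsilon)$, Rounded Up}
\label{tab}
\begin{tabular}{c|cccc}
\hline
$\epsilon$ & $m=2$ & $m=4$ & $m=8$ & $m=16$\\
\hline
$10^{-3}$ & 7.909 & 2.122 & 1.369 & 1.153\\
$10^{-6}$ & 14.816 & 2.308 & 1.389 & 1.156\\
$10^{-9}$ & 21.724 & 2.406 & 1.398 & 1.158\\
\hline
\end{tabular}
\end{table}

For $\epsilon=10^{-3}$ and $\eta=0.153$, we have $K=15$, and \eqref{eq:cond} holds. Theorem~\ref{th:count} gives
\begin{align}
13\le m^*(0.153,10^{-3})\le16.
\end{align}

Theorem~\ref{th:convert} also transfers any achievability bound from $m=\infty$ to finite $m$. For example, take $\epsilon=10^{-3}$ and $m=16$, and apply Theorem~\ref{th:ppv} at error probability $\delta=0.863\epsilon$. The right side of \eqref{eq:general} is then below $\epsilon$. For every discrete memoryless channel with $C>0$ and every $M\ge2$, we obtain
\begin{align}
l_{16}^*(M,10^{-3})\le\frac{1.153}{C}\Big(\log\frac{M-1}{10^{-3}}+a_0+0.22\Big).
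\end{align}
This is a worst-case guarantee. For a specific channel and message size, numerical optimization as in \cite{Yang2022,Sun2026} can give a smaller loss.

\section{Conclusion}\label{sec:concl}
The near-sufficiency of a few decoding times, seen numerically for particular channels, holds for optimal codes on all stationary memoryless channels without a cost constraint. Restarts give a stopping time that is dominated by an exponential one, and the SDO recursion for the exponential law then bounds the loss. The very noisy erasure channel shows that the resulting count of decoding times is sharp to within three in the range covered by Theorem~\ref{th:count}.

Several questions remain. At equal error probability, \eqref{eq:largem} places the limit points of $m(\rho_m(\epsilon)-1)$ between $2(1-\sqrt\epsilon)^2$ and $8.2$, and we do not know the true constant. The exact worst-case risk between the bounds of Theorem~\ref{th:risk} is also open. Finally, our converse uses an input alphabet as large as the message set. It would be useful to know how the worst case improves with $M$ over binary-input channels.

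\appendices

\section{Proof of Lemma \ref{lem:julia}}\label{app:julia}
Define smooth functions on $[0,\infty)$ by
\begin{align}
v_0(y)=y^2,\qquad v_{n+1}(y)=(1+y)\,v_n(L(y)). \label{eq:vn}
\end{align}
Write $z=L(y)$. Differentiation gives
\begin{align}
v_{n+1}'(y)&=v_n(z)+v_n'(z), \label{eq:v1}\\
v_{n+1}'''(y)&=\frac{v_n'''(z)-v_n'(z)}{(1+y)^2}.
\end{align}
By induction, $v_n(0)=0$, $v_n'\ge0$, and $v_n'''\le0$. In particular, $v_n'$ is concave. Also, $\ln v_{n+1}=L+(\ln v_n)\circ L$, so $\ln v_n$ is increasing and concave on $(0,\infty)$ by induction.

Next, $v_1'(y)=z^2+2z\le2(e^z-1)=v_0'(y)$. If $v_n'\le v_{n-1}'$ everywhere, then $v_n\le v_{n-1}$, and \eqref{eq:v1} gives $v_{n+1}'\le v_n'$. Thus $v_n'$ decreases to a concave function $q$ with $0\le q(y)\le2y$. Such a function is continuous on $[0,\infty)$. By dominated convergence,
\begin{align}
v(y)\triangleq\lim_{n\to\infty}v_n(y)=\int_0^yq(u)\diff u.
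\end{align}

We claim that $v_n(y)\ge L(y)^2$ for all $n$. This is clear for $n=0$. By \eqref{eq:elem}, $L(z)\ge z/(1+z/2)\ge ze^{-z/2}$. The claim for $n$ therefore gives
\begin{align}
v_{n+1}(y)\ge e^zL(z)^2\ge z^2=L(y)^2.
\end{align}
Hence $L(y)^2\le v(y)\le y^2$. It follows that $v$ is positive on $(0,\infty)$, with limits $0$ and $\infty$ at the two ends, and that $\ln v$ is concave as a limit of concave functions.

The function $q=v'$ is nonnegative and concave on $[0,\infty)$, vanishes at $0$, and is not identically zero. It is therefore nondecreasing and positive on $(0,\infty)$, and $q(y)/y$ is nonincreasing. Passing to the limit in \eqref{eq:vn} gives $v(y)=(1+y)v(L(y))$, which is \eqref{eq:julia}.

\section{Proof of Theorem \ref{th:equal}}\label{app:equal}

\subsection{Lower Bounds}
On the erasure channel, guess at time $0$ with probability $\epsilon/\mu$, and otherwise repeat the message until it is received. This shows that $(1-p)l_\infty^*(M,\epsilon)\le1-\epsilon/\mu$. Combine this with \eqref{eq:conv}, and let $p\to1$ and $M\to\infty$. We get $\rho_m(\epsilon)\ge1+(L_m(y)-y\epsilon)/(1-\epsilon)$. Since also $\rho_m(\epsilon)\ge1$,
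\begin{align}
\rho_m(\epsilon)\ge1+L_m(y)-y\epsilon\quad\text{for all }y\ge0. \label{eq:rholow}
\end{align}
The choice $y=1/\epsilon$ and \eqref{eq:nested} give the lower bound in \eqref{eq:fixedm}.

By \eqref{eq:elem}, $1/L(y)\le1/y+1/2$, so $L_m(y)\ge y/(1+my/2)$. The choice $y=\frac2m(\epsilon^{-1/2}-1)$ in \eqref{eq:rholow} gives the lower bound in \eqref{eq:largem}.

\subsection{The Upper Bound in \eqref{eq:fixedm}}
Fix an integer $B\ge3$, and take a symmetric $(l,\N,M,\epsilon)$ code with $\epsilon\le1/(24(B+1)^2)$. Apply Theorem~\ref{th:restart} with $\lambda=l/(B\epsilon)$. The resulting code is symmetric, and its risk and residual length are both at most $J=(1+1/B)l$. Its error probability is thus at most $J/\lambda=(B+1)\epsilon$. By Lemma~\ref{lem:tail},
\begin{align}
\Prob[\tau>BJ]\le e^{1-B}\le1/2.
\end{align}

Run copies of this code in rounds of exactly $\lfloor BJ\rfloor\ge1$ channel uses. Call a round complete if its copy stops within it. Stop at the end of the third complete round and output the majority of the three decisions, or any message if there is no majority. The three decisions are wrong independently, each with probability at most $2(B+1)\epsilon$. The new error probability is therefore at most $12(B+1)^2\epsilon^2\le\epsilon/2$.

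For $j\ge2$, more than $j$ rounds are needed only if some $j-2$ of the first $j$ are incomplete. This has probability at most $\binom j2e^{-(B-1)(j-2)}$, which is at most $e^{-(B-2)j}$ times a constant depending only on $B$. Let $\tau'$ be the new stopping time, and put $J'=BJ/(B-2)$ and $T=\tau'/J'$. It follows that there is a constant $b\ge0$, depending only on $B$, with
\begin{align}
\Prob[T>b+s]\le e^{-s}\quad\text{for all }s\ge0.
\end{align}

Let $s_1^m$ attain $H_m(2/\epsilon)$, and sample the new code with scale $J'$ at $t_i=b+s_i$. By Lemma~\ref{lem:exp}, $\Prob[T>t_m]\le e^{-s_m}\le\epsilon/2$. The sampled code thus has error probability at most $\epsilon$ and average blocklength at most $J'(b+H_m(2/\epsilon))$. Hence
\begin{align}
\rho_m(\epsilon)\le\frac{B+1}{B-2}\big(b+1+L_m(2/\epsilon)\big).
\end{align}
By \eqref{eq:nested}, $L_m(2/\epsilon)\sim\ln_{(m)}(1/\epsilon)$. Letting $\epsilon\to0$ and then $B\to\infty$ completes the proof of \eqref{eq:fixedm}.

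\subsection{The Upper Bound in \eqref{eq:largem}}
Take a symmetric $(l,\N,M,\epsilon)$ code, and let $t=\lfloor40l\rfloor\ge1$. We first build a more reliable code. In each round of $2t$ channel uses, run one copy on the odd positions and another on the even positions. Let $\tau_1$ and $\tau_2$ be the stopping times that the two copies would have if they were not interrupted. The round succeeds if $\tau_1,\tau_2\le t$ and the two decisions agree. In that case, stop after $2\max\{\tau_1,\tau_2\}$ uses of the round with the common decision. Otherwise, finish the round and begin another.

A round lasts at most $2(\tau_1+\tau_2)$ uses unless one of its copies errs. Its mean duration is therefore at most $4l+4t\epsilon\le4.16\,l$. By Markov's inequality, $\Prob[\tau_i>t]\le1/40$, so a round succeeds with probability at least $1-2\epsilon-1/20\ge0.948$. It succeeds with a wrong decision with probability at most $\epsilon^2$. The rounds are i.i.d., so the new code has average blocklength at most $4.16\,l/0.948\le4.4\,l$ and error probability at most $\epsilon^2/0.948\le0.002\epsilon$.

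Use this code with probability $0.91\eta$ and the original code otherwise. The mixture is a $((1+3.1\eta)l,\N,M,\delta)$ code with $\delta=(1-0.9\eta)\epsilon>0$. The assumption $\eta\le1$ forces $m\ge2$, so Theorem~\ref{th:convert} applies. It gives a code with $m$ decoding times, average blocklength at most $(1+\eta)(1+3.1\eta)l$, and error probability at most
\begin{align}
(1+\eta/2)(1-0.9\eta)\epsilon+0.4\,\eta\epsilon\le\epsilon.
\end{align}
This proves \eqref{eq:largem}.

\end{document}
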